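# CONNECTIVITY OF EFFICIENT SETS AND THE PRINCIPLE OF TRANSFERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – The equitably efficient set of a multiple criteria linear program is known to be connected. We prove converse theorems, in which equity is derived from the topology of efficient sets. We consider impartial, strictly monotonic preferences, possibly incomplete and discontinuous, under which every feasible solution of a bounded linear problem is weakly dominated by an efficient one. If the preferences depend only on the distribution of outcomes, and efficient sets for $m$ criteria have $o(m)$ components, then the preferences respect strict equitable dominance. The order $m$ is sharp. For fixed $m$ and nonnegative outcomes, connectivity alone enforces equitable dominance up to the sharp factor 2. For closed preferences that are invariant under replication and independent of unchanged outcomes there is a dichotomy. Either the weak principle of transfers holds and all efficient sets are connected, or for every $m\ge2$ some efficient set has at least $2^{\lfloor m/2\rfloor}$ components.

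**Keywords:** Multiple criteria, linear programming, efficiency, equity, connectivity, majorization.

## 1. INTRODUCTION

Kostreva and Ogryczak [1] added two axioms to the Pareto model: impartiality and the Pigou–Dalton principle of transfers. They showed by an example that impartiality alone may break the efficient set of a linear problem into pieces, and they proved that the two axioms together keep it connected.

The two axioms have a different standing. Impartiality says that the criteria are uniform. The principle of transfers is a value judgement, and a decision maker may well reject it. It is therefore important to know whether some other impartial model offers the same convenient solution sets. We show that, under the standard conditions specified below, none does: a weak form of the principle of transfers is a *consequence* of connectivity.

Later work on equitable efficiency [2–5] develops generation techniques and variants of the dominance relation, with equity among the assumptions. The literature on connectivity derives it from convexity or generalized convexity [6–8]; see [9] for the related portfolio efficient sets. The closest results in our direction also start from convexity. A symmetric quasiconvex function is Schur-convex [10, Sect. 3.C], and a preference for diversification implies risk aversion [11]. For a preference given by a single continuous function this settles the connected case, since a function whose minimizers on every segment form a connected set is quasiconvex. Multiple criteria preferences are incomplete, however, and for them connectivity does not imply convexity (Ex. 3.2). We know of no earlier converse for incomplete preferences, or under a bound on the number of components.

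Consider the problem

$$\min\{Cx : x\in Q\},\tag{1}$$

where $C$ has $m$ rows and $Q$ is a nonempty polytope. Let $I=\{1,\dots,m\}$ and $e=(1,\dots,1)$. For vectors, $y\le z$ and $y<z$ mean that the inequality holds in every coordinate.

Throughout, a *preference relation* is an impartial rational one in the sense of [1]. It is a reflexive and transitive relation $\preceq$ on $R^m$, with strict part $\prec$, such that

- $y\prec z$ whenever $y\le z$ and $y\neq z$;
- every vector is indifferent to its permutations.

Let $\theta_1(y)\ge\dots\ge\theta_m(y)$ be the ordered coordinates of $y$. Put $\bar\theta_i=\theta_1+\dots+\theta_i$ and $\bar\Theta=(\bar\theta_1,\dots,\bar\theta_m)$. *Equitable dominance* is the relation $y\preceq_e z\iff\bar\Theta(y)\le\bar\Theta(z)$.

DEFINITION 1.1: *A solution $x\in Q$ is efficient if no $x'\in Q$ satisfies $Cx'\prec Cx$. We denote by $\kappa(\preceq)$ the supremum, over all problems (1), of the number of connected components of the efficient set. The relation has the domination property if, in every problem (1) and for every $x\in Q$, some efficient $x^0$ satisfies $Cx^0\preceq Cx$.*

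The domination property holds for every complete relation that attains its optimum on polytopes, such as the lexicographic minimax. By compactness and Zorn's lemma it also holds for every *closed* relation, that is, every relation with a closed graph.

DEFINITION 1.2: *A preference relation is weakly equitable if $\bar\Theta(y)<\bar\Theta(z)$ implies $y\prec z$.*

Efficient solutions of such a relation are weakly equitably efficient in the sense of [5], whatever the feasible set. A closed relation is weakly equitable if and only if $y\preceq_e z$ implies $y\preceq z$. By (5) below, this is equivalent to the *weak principle of transfers*

$$z-\varepsilon e_i+\varepsilon e_j\preceq z\qquad\text{for }0<\varepsilon<z_i-z_j,\tag{2}$$

where $e_i$ is the $i$-th unit vector. Strict preference in (2) cannot be derived from connectivity, as minimization of the sum of outcomes shows.

A preference model is usually defined for every number of criteria. We call a sequence $(\preceq_m)_{m\ge1}$ of preference relations a *system*, omit the subscript when it is clear, and put $\kappa_m=\kappa(\preceq_m)$. We write $y^{[k]}=(y,\dots,y)$ for $k$ copies of $y$.

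DEFINITION 1.3: *A system satisfies the population principle [12] if $y\preceq z\iff y^{[k]}\preceq z^{[k]}$ for all $k$. It is independent if $y\preceq z\iff(y,t)\preceq(z,t)$ for all $t\in R$. A single relation is separable if the comparison of two vectors never depends on the values of the coordinates in which they agree.*

The population principle says that only the distribution of outcomes matters. Equitable dominance has all three properties.

For relations with the domination property we prove the following.

1. Under the population principle, $\kappa_m=o(m)$ implies weak equity. The bound $\kappa_m\le m$ does not (Th. 3.1, Ex. 3.1).
2. A separable relation on $R^m$, $m\ge3$, with $\kappa\le m-2$ is weakly equitable (Th. 3.2).
3. With no further axiom, $\kappa=1$ implies $y\prec z$ for all $y,z\ge0$ such that $2\bar\Theta(y)<\bar\Theta(z)$. The factor 2 is sharp for every $m\geq 2$ (Th. 3.3, Ex. 3.3).
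4. For a closed independent system satisfying the population principle, (2) implies $\kappa_m=1$ for all $m$. Failure of (2) implies $\kappa_m\ge2^{\lfloor m/2\rfloor}$ for all $m\ge2$ (Th. 4.1).

Section 2 constructs linear problems that turn a bound on $\kappa$ into comparisons of achievement vectors. Section 3 derives the first three results, and Section 4 proves the dichotomy.

## 2. EFFICIENT SETS AND AVERAGING

We need problems with two features. They must be symmetric enough for an efficient solution to have many efficient copies. They must also be asymmetric enough for dominated solutions to separate these copies. Both features are provided by the polytope $Q_k$, $k\ge2$, of pairs $(\lambda,r)$, where $\lambda$ is a probability vector indexed by $\mathbb Z_k$ and

$$0\le r\le1-\lambda_t\quad\text{for all }t,\qquad r\le\tfrac23-\tfrac12\lambda_t\quad\text{for }t\ne0.\tag{3}$$

Let $H_1,\dots,H_n$ be disjoint $k$-element subsets of $I$, called blocks. Let $\sigma_j$ be a cyclic permutation of the $k$ coordinates in $H_j$. Given $z\in R^m$ and probability vectors $\lambda^1,\dots,\lambda^n$ on $\mathbb Z_k$, let $z(\lambda)$ be obtained from $z$ by replacing each block $z_{H_j}$ with $\sum_t\lambda^j_t\,\sigma_j^tz_{H_j}$.

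PROPOSITION 2.1: *Let $\preceq$ have the domination property, and let $\kappa(\preceq)<k^n$. For every $z$ and $\varepsilon>0$ there are $\lambda^1,\dots,\lambda^n$ such that $z(\lambda)-\varepsilon e\prec z$ and $\max_t\lambda_t^j\le\frac23$ for at least one $j$.*

*Proof:* Take the feasible set $(Q_k)^n$. The outcome of $(\lambda^j,r_j)_{j\le n}$ is $z(\lambda)$ with the coordinates in $H_j$ decreased by $\varepsilon r_j$. This is a problem of the form (1). A cyclic shift of $\lambda^j$ only permutes the outcomes in $H_j$.

First, no efficient solution has $\lambda^j_t=\frac35$ with $t\ne0$. Indeed, (3) then gives $r_j\le\frac{11}{30}<\frac25$. Shift $\lambda^j$ so that the entry $\frac35$ has index 0, and replace $r_j$ by $\frac25$. The other entries of $\lambda^j$ are at most $\frac25$, so (3) still holds. The block has been permuted and strictly decreased, so the new solution is strictly preferred.

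Define the $j$-th label of an efficient solution to be the index $t\ne0$ with $\lambda_t^j>\frac35$, if there is one, and 0 otherwise. By the previous paragraph, the vector of labels is locally constant on the efficient set.

The vector $z$ is attainable. Hence some efficient solution $(\lambda^j,r_j)_j$ has an outcome $y\preceq z$. Suppose that $\mu_j=\max_t\lambda^j_t>\frac23$ for all $j$. Then

$$r_j\le1-\mu_j\le\tfrac23-\tfrac12\mu_j,$$

so all $k^n$ combinations of cyclic shifts of the $\lambda^j$ are feasible with the same $r_j$. They are efficient by impartiality, and their label vectors are distinct. This contradicts $\kappa<k^n$.

Thus some $\mu_j\le\frac23$. Since all $r_j<1$, we have $z(\lambda)-\varepsilon e\prec y\preceq z$. □

These problems have $n(k+1)\le 2m$ variables and $O(m)$ constraints. All our lower bounds on $\kappa$ are witnessed by them.

Since we do not assume continuity, comparisons are best recorded with some slack.

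DEFINITION 2.1: *A doubly stochastic matrix $D$ is admissible if $y\prec z$ whenever $y<Dz$.*

Let $T_{ij}(f)$, $0\le f\le1$, be the matrix of the transfer

$$(z_i,z_j)\mapsto\big((1-f)z_i+fz_j,\ fz_i+(1-f)z_j\big).\tag{4}$$

We use the following classical fact [10, 2.B.1 and 5.A.9]:

$$y\preceq_ez\ \Longrightarrow\ y\le Dz\ \text{ for some finite product }D\text{ of matrices }T_{ij}(f).\tag{5}$$

PROPOSITION 2.2: *Permutation matrices are admissible, and so are products and limits of admissible matrices. If $T_{12}(f)$ is admissible for arbitrarily small $f>0$, then $\preceq$ is weakly equitable.*

*Proof:* The claims on permutations and limits are immediate. Let $D$ and $D'$ be admissible and $y<D'Dz$. For small $\delta>0$ we have $y<D'(Dz-\delta e)$, so $y\prec Dz-\delta e\prec z$.

Next, $T_{12}(f)^N=T_{12}(f')$ with $1-2f'=(1-2f)^N$. If $f$ can be arbitrarily small, these values $f'$ are dense in $[0,\frac12]$. Taking limits and multiplying by permutations, we see that all $T_{ij}(f)$ are admissible. If $\bar\Theta(y)<\bar\Theta(z)$, then $y+\delta e\preceq_ez$ for some $\delta>0$. By (5), $y<Dz$ for an admissible $D$. □

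Let $J_H$ be the matrix that replaces the coordinates in $H\subseteq I$ by their mean.

PROPOSITION 2.3: *Let $\preceq$ have the domination property, and let $\kappa(\preceq)<k$, where $2\le k\le m$. Then $J_H$ is admissible for every $k$-element set $H$.*

*Proof:* Let $v(z)=\|z-J_Hz\|_2^2$. List the coordinates of $z$ in $H$ as $a=(a_1,\dots,a_k)$ with $a_1\le\dots\le a_k$, and let $\sigma$ be the cyclic shift in this order. For $0<t<k$, the intervals $[i,i+t]$ with $1\le i\le k-t$ cover $[1,k]$. Therefore

$$\|a-\sigma^ta\|_1\ge\sum_{i\le k-t}(a_{i+t}-a_i)\ge a_k-a_1,$$

and so $\|a-\sigma^ta\|_2^2\ge(a_k-a_1)^2/k\ge v(z)/k^2$.

Apply Proposition 2.1 with the single block $H$. The resulting $\lambda$ satisfies $\sum_t\lambda_t^2\le\frac23$. Hence

$$v(z(\lambda))=v(z)-\tfrac12\sum_{t,t'}\lambda_t\lambda_{t'}\|\sigma^ta-\sigma^{t'}a\|_2^2\le\Big(1-\frac1{6k^2}\Big)v(z).$$

Given $y<J_Hz$, choose $\delta>0$ with $y<J_Hz-\delta e$. Repeat the above step, sorting afresh each time and using $\varepsilon=2^{-p}\delta$ in step $p=1,2,\dots$. This gives a sequence $z\succ z^1\succ z^2\succ\cdots$ converging to $J_Hz-\delta e$. For large $p$ we have $y<z^p$, so $y\prec z$. □

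In the opposite direction we need a known type of result [6, 7]. We include a proof, since the family of criteria may be infinite.

PROPOSITION 2.4: *Let $\mathcal F$ be a nonempty family of continuous convex functions on a polytope $Q$. The efficient set for the simultaneous minimization of all $F\in\mathcal F$ is connected.*

*Proof:* Scale the functions so that $|F|\le1$. Choose a sequence $(F_j)_{j\ge1}$ that is dense in $\mathcal F$ in the uniform norm. It defines the same dominance relation. Put

$$M(x,p)=\sup_j2^{-j}\big(F_j(x)-F_j(p)\big),\qquad\Phi=\sum_j2^{-j}F_j.$$

Both functions are continuous, and both are convex in $x$. For $(p,\varepsilon)\in Q\times(0,1]$, the minimizers of $M(\cdot,p)+\varepsilon\Phi$ form a nonempty compact convex set of efficient points. This set depends upper semicontinuously on $(p,\varepsilon)$, so the union $W$ of all these sets is connected.

Let $p$ be efficient. The corresponding minimizers $x_\varepsilon$ satisfy $M(x_\varepsilon,p)\le2\varepsilon$. A cluster point $x$, as $\varepsilon\to0$, therefore weakly dominates $p$. So does every point of the segment $[x,p]$. This segment is thus efficient, and it joins $p$ to the closure of $W$. □

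Propositions 2.3 and 2.4 already classify the preferences built from ordered weighted averages.

COROLLARY 2.1: *Suppose that a preference relation is defined by the inequalities $\sum_iw_i\theta_i(y)\le\sum_iw_i\theta_i(z)$ for all $w$ in some set $\mathcal W$. Then $\kappa=1$ if and only if $w_1\ge\dots\ge w_m$ for every $w\in\mathcal W$.*

*Proof:* Nonincreasing weights give convex functions, so Proposition 2.4 applies. Conversely, the relation is closed. If $\kappa=1$, then by Proposition 2.3 averaging the $i$-th and $(i+1)$-st largest of $m$ distinct outcomes is a weak improvement. This means $w_{i+1}\le w_i$. □

## 3. NECESSITY OF THE PRINCIPLE OF TRANSFERS

Proposition 2.3 yields only complete equalizations, whereas Proposition 2.2 requires small transfers. In a replicated population, a small transfer consists of two equalizations. A similar use of averaging occurs in the theory of risk measures [13].

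THEOREM 3.1: *Let a system satisfy the population principle, and let all its relations have the domination property. If $\preceq_d$ is not weakly equitable for some $d$, then*

$$\kappa_{kd}\ge k\qquad\text{for all sufficiently large }k.$$

*In particular, if $\kappa_m=o(m)$, then every relation of the system is weakly equitable.*

*Proof:* The relation $\preceq_1$ is always weakly equitable, so let $d\ge2$. Suppose that $\kappa_{kd}<k$ for some $k\ge2$, and let $z\in R^d$.

In $z^{[k]}$, let $H$ consist of $k-1$ copies of the first coordinate and one copy of the second. Let $H'$ consist of the remaining copies of these two coordinates. By Propositions 2.2 and 2.3, $J_HJ_{H'}$ is admissible in $R^{kd}$. Moreover, $J_HJ_{H'}z^{[k]}$ is a permutation of $\big(T_{12}(1/k)z\big)^{[k]}$.

Thus $y<T_{12}(1/k)z$ implies $y^{[k]}\prec z^{[k]}$, and hence $y\prec z$. So $T_{12}(1/k)$ is admissible in $R^d$. If this happens for infinitely many $k$, then $\preceq_d$ is weakly equitable by Proposition 2.2. □

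Equitable dominance is closed, satisfies the population principle, and has connected efficient sets. It can therefore be defined without any reference to transfers.

COROLLARY 3.1: *We have $y\preceq_ez$ if and only if $y\preceq z$ in every closed system that satisfies the population principle and has only connected efficient sets.*

*Example 3.1:* Compare vectors by the function $\bar\theta_m(y)/m+\theta_m(y)$, the mean plus the best outcome. This system is closed and satisfies the population principle. Each efficient set is a union of at most $m$ faces of $Q$, so $\kappa_m\le m$. However, $(1,-1)\prec(-\frac14,-\frac14)$, so the system is not weakly equitable. Hence $o(m)$ cannot be replaced by $O(m)$ in Theorem 3.1. □

*Example 3.2:* Let $y\preceq z$ mean that $y\preceq_ez$ or $\theta_1(y)\le\theta_1(z)-1$. This is a closed system satisfying the population principle. Let $v$ be the minimax value of (1). The efficient set is the increasing union, over $v\le t<v+1$, of the equitably efficient sets of the polytopes $\{x\in Q:Cx\le te\}$. It is therefore connected.

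For $z=(1,-3)$ we have $z\preceq z$ and $(0,0)\preceq z$, but not $(\frac12,-\frac32)\preceq z$. Thus connectivity forces the principle of transfers here without forcing convexity. □

When $m$ is fixed, separability can take the place of replication. Some coordinates serve as intermediaries, which carry a transfer and return to their initial level.

THEOREM 3.2: *Let $m\ge3$, and let $\preceq$ be a separable preference relation on $R^m$ with the domination property. If $\kappa(\preceq)\le m-2$, then $\preceq$ is weakly equitable.*

*Proof:* We first establish a cancellation rule. Let $H\subseteq\{3,\dots,m\}$ and $G=I\setminus H$. Let $D$ be an admissible matrix whose $H\times H$ submatrix has all row sums below 1. Put $T=T_{12}(f)$, and suppose that for every $z$ there is a number $h$ with

$$D(z_G,he)=\big((Tz)_G,he\big).\tag{6}$$

We claim that $T$ is admissible. For $\delta>0$, (6) and the assumption on row sums give

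$$\big((Tz)_G-2\delta e,\ (h-\delta)e\big)<D\big(z_G,(h-\delta)e\big).$$

The left side is therefore preferred to $(z_G,(h-\delta)e)$. By separability, $\big((Tz)_G-2\delta e,\ z_H\big)\preceq z$. Since $\delta$ is arbitrary, the claim follows.

We apply the rule twice. The matrices used are linear, fix constant vectors, and change only the coordinates in $H\cup\{1,2\}$. It is thus enough to check (6) for $z_1=0$ and $z_2=1$.

First let $k=m-1$, $H=\{3,\dots,m\}$ and $D=J_{H\cup\{1\}}J_{H\cup\{2\}}$. This matrix is admissible by Proposition 2.3, and the relevant row sums are $(1-1/k)^2$. Take $h=f_0=(k-1)/(2k-1)$. The first averaging brings coordinate 2 and the coordinates in $H$ to $1-f_0$. The second brings coordinate 1 and the coordinates in $H$ to $f_0$. Hence $T_{12}(f_0)$ is admissible.

Now suppose that $T_{12}(f)$ is admissible for some $0<f\le\frac12$. Then so is $D=T_{13}(f)T_{23}(f)$. Take $H=\{3\}$ and $h=(1-f)/(2-f)$. The relevant row sum is $(1-f)^2$, and $D$ maps the first three coordinates $(0,1,h)$ to

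$$\Big(\frac f{2-f},\ 1-\frac f{2-f},\ h\Big).$$

So $T_{12}(f/(2-f))$ is admissible. Since $f/(2-f)\le\frac23f$, iteration gives arbitrarily small admissible transfers, and Proposition 2.2 applies. □

We now drop both replication and separability. Connectivity still makes pairwise equalizations admissible. These do not generate all of majorization (see [14] on the states they attain), but they lose only a factor that is independent of $m$.

THEOREM 3.3: *Let $\preceq$ be a preference relation on $R^m$ with the domination property and $\kappa(\preceq)=1$. If $y,z\ge0$ and $2\bar\Theta(y)<\bar\Theta(z)$, then $y\prec z$.*

*Proof:* We prove the following statement. If $y,z\ge0$ and $2\bar\Theta(y)\le\bar\Theta(z)$, then $y\le Dz$ for a product $D$ of permutations and pairwise averagings. Such a $D$ is admissible by Propositions 2.2 and 2.3. The theorem then follows by applying the statement to $y+\delta e$ with small $\delta>0$.

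Put $\eta=\theta_1(y)$ and sort $z$ in nonincreasing order. Call an entry of $z$ *low* if it is below $\eta$, *high* if it is above $2\eta$, and *medium* otherwise. We use induction on $m$ and, for fixed $m$, on the number of low entries. If there is no low entry, in particular if $m=1$, then $y\le z$ and we are done. Let $y'$ be $y$ with one largest entry deleted.

*Suppose that some $z_j$ is medium.* Assign it to the largest entry of $y$, and let $z'$ consist of the remaining entries. For $i<j$, the first $i$ entries of $z'$ sum to $\bar\theta_i(z)\ge2\bar\theta_i(y')$. For $i\ge j$ they sum to

$$\bar\theta_{i+1}(z)-z_j\ge2\bar\theta_{i+1}(y)-2\eta=2\bar\theta_i(y').\tag{7}$$

The induction hypothesis applies to $y'$ and $z'$.

*Suppose that no entry is medium.* Since $z_1\ge2\eta$, the entry $z_1$ is high. Let $z_j$ be the last high entry, so that $z_{j+1}$ is low. Replace both by their mean $\alpha$. As $z_{j+1}\ge0$, we have $\alpha>\eta$.

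If $\alpha>2\eta$, the first $j+1$ entries are high, and the partial sums from index $j+1$ onwards are unchanged. The hypothesis $2\bar\Theta(y)\le\bar\Theta(z)$ therefore persists, with one low entry fewer.

If $\alpha\le2\eta$, assign one copy of $\alpha$ to the largest entry of $y$ and delete it. The first $j-1$ partial sums are unchanged, and (7) holds for $i\ge j$ with $\alpha$ in place of $z_j$. Again the induction hypothesis applies. □

*Example 3.3:* We show that the factor 2 is best possible for every $m\ge2$. Let $y\preceq^*z$ mean that $y\preceq_ez$ and at least one of the following holds:

(α) $\bar\theta_i(y)-\theta_1(y)\le\bar\theta_i(z)-\theta_1(z)$ for all $i\ge2$;

(β) $\theta_1(y)\le\bar\theta_2(z)/2$.

Condition (α) is transitive. Condition (β) persists when $y$ is improved or $z$ is worsened with respect to $\preceq_e$. It follows that $\preceq^*$ is a closed preference relation. Moreover, $y\prec^*z$ holds exactly when $y\preceq^*z$ and $y\prec_ez$.

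Take $z=e_1$ and $y=(\frac12+\delta)e_1+\delta e_2$ with small $\delta>0$. Neither (α) nor (β) holds, although $\bar\Theta(y)\le(\frac12+2\delta)\bar\Theta(z)$. It remains to prove that $\kappa(\preceq^*)=1$.

The efficient set $X$ of $\preceq^*$ contains the equitably efficient set $E$, which is connected. Let $x\in X\setminus E$ and $z=Cx$. If $\theta_1(z)=\theta_2(z)$, then (β) follows from $y\preceq_ez$, which would make $x$ inefficient. So $z$ has a unique largest entry, say $z_1$.

Consider the polytope $Q_x=\{x'\in Q:Cx'\preceq_ez\}$. No two outcomes $y,z'$ of $Q_x$ satisfy (β). Otherwise $\theta_1(y)\le\bar\theta_2(z)/2<\theta_1(z)$, and $y\prec^*z$. Taking $z'=y$, we see that no outcome of $Q_x$ has $\theta_1=\theta_2$. By convexity, the first outcome is the largest throughout $Q_x$.

On $Q_x$, therefore, $\preceq^*$ is defined by convex functions: the first outcome, and the cumulative ordered sums of the other outcomes. By Proposition 2.4 its efficient set in $Q_x$ is connected. Every solution that dominates a point of $Q_x$ belongs to $Q_x$, so this set lies in $X$. It contains $x$ and it meets $E$. Thus $X$ is connected. □

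For $m=2$ the relation $\preceq^*$ is separable. Hence Theorem 3.2 does not extend to $m=2$ with $\kappa=1$.

## 4. STRUCTURE OF EFFICIENT SETS FOR INDEPENDENT SYSTEMS

In general, (2) is not sufficient for connectivity. Let $\mu$ denote the mean outcome, and compare vectors by $\min\{\mu+\theta_1,\ 2\mu+1\}$. Then (2) holds, but on the segment from $(0,0)$ to $(2,-3)$ only the two endpoints are efficient.

For independent systems we obtain an equivalence. Throughout this section the system is independent and satisfies the population principle. By independence and impartiality,

$$y\preceq z\ \text{ and }\ y'\preceq z'\quad\Longrightarrow\quad(y,y')\preceq(z,z').\tag{8}$$

DEFINITION 4.1: *Let $a<b$. A valuation on $[a,b]$ is a function $s:[a,b]\to R$ with $s(a)=0$ and $s(b)=1$ such that $\sum_is(y_i)\le\sum_is(z_i)$ whenever $y\preceq z$ and both vectors have their coordinates in $[a,b]$.*

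Valuations are nondecreasing, but they need not be continuous. The next proposition is the usual separation argument for ordered groups with an order unit [15]. It is related to the multi-utility representation in [16].

PROPOSITION 4.1: *If $y,z\in[a,b]^d$ and $\sum_is(y_i)<\sum_is(z_i)$ for every valuation $s$ on $[a,b]$, then $y\preceq z$.*

*Proof:* Let $V$ be the rational vector space of finitely supported functions $[a,b]\to\mathbb Q$ with total sum zero. Let $[y]$ denote the counting function of the coordinates of $y$. Put

$$P=\big\{q([z']-[y']):\ y'\preceq z'\text{ with coordinates in }[a,b],\ q\in\mathbb Q,\ q\ge0\big\}.$$

By (8), $P$ is a convex cone.

We claim that $[z]-[y]\in P$ implies $y\preceq z$, for any $y,z$ of equal length. Write $q([z]-[y])=p([z']-[y'])$ with integers $q>0$, $p\ge0$ and with $y'\preceq z'$. Then

$$(y^{[q]},y'^{[p]})\preceq(y^{[q]},z'^{[p]}),$$

and the right side is a permutation of $(z^{[q]},y'^{[p]})$. Independence and the population principle give $y\preceq z$.

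In particular, $u=[b]-[a]$ belongs to $P$ and $-u$ does not. By monotonicity, for every $v\in V$ we have $qu-v\in P$ for all large rational $q$. Therefore

$$\varphi(v)=\inf\{q\in\mathbb Q:qu-v\in P\}$$

is finite and sublinear, with $\varphi(\pm u)=\pm1$ and $\varphi\le0$ on $-P$.

Put $v_0=[y]-[z]$. The Hahn–Banach theorem, in its version over $\mathbb Q$, gives a $\mathbb Q$-linear map $\ell:V\to R$ with $\ell\le\varphi$ and $\ell(v_0)=\varphi(v_0)$. Then $\ell\ge0$ on $P$ and $\ell(u)=1$, so $s(t)=\ell([t]-[a])$ is a valuation. By hypothesis, $\varphi(v_0)=\ell(v_0)<0$. Hence $qu-v_0\in P$ for some $q<0$, and so $-v_0\in P$. □

THEOREM 4.1: *Consider a closed independent system satisfying the population principle.*

*(a) If the weak principle of transfers holds, then the efficient set of every problem (1) is connected.*

*(b) If it fails, then $\kappa_m\ge2^{\lfloor m/2\rfloor}$ for every $m\ge2$.*

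*Proof of (a):* Choose $a<b$ so that all attainable outcomes lie in the open interval $(a,b)$. By (2), each valuation on $[a,b]$ is midpoint convex. Being monotone, it is convex, and hence continuous on $(a,b)$. By Proposition 2.4, it suffices to show that $y\preceq z$ whenever $y,z\in[a,b]^m$ and $\sum_is(y_i)\le\sum_is(z_i)$ for all valuations $s$.

For such $y,z$ and every $n$, Proposition 4.1 gives $(y^{[n]},a)\preceq(z^{[n]},b)$. Put $\varepsilon=(b-a)/n$. Making $n$ transfers of size $\varepsilon$, we obtain $(b,b^{[n]})\preceq(a,(b+\varepsilon)^{[n]})$. Thus

$$(y^{[n]},a,b^{[n]})\preceq(z^{[n]},b,b^{[n]})\preceq\big(z^{[n]},a,(b+\varepsilon)^{[n]}\big).$$

Cancel $a$ and apply the population principle to get $(y,b)\preceq(z,b+\varepsilon)$. This comparison takes place in the fixed space $R^{m+1}$. Letting $n\to\infty$ gives $(y,b)\preceq(z,b)$, and hence $y\preceq z$.

*Proof of (b):* Suppose that $\kappa_m<2^n$ for some $m\ge2$, where $n=\lfloor m/2\rfloor$. We shall derive (2).

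Let $s$ be a valuation on an arbitrary interval $[a,b]$. Let $a\le u<v\le b$ and $L=v-u$. Apply Proposition 2.1 with $k=2$ to a vector consisting of $n$ blocks $(u,v)$ and, if $m$ is odd, one further coordinate. Let $\varepsilon\to0$, using compactness of the set of $\lambda$ and closedness of the relation. Then cancel the further coordinate. We obtain numbers $f_1,\dots,f_n\in[0,\frac12]$, at least one of them not less than $\frac13$, such that

$$\sum_{j=1}^n\big[s(u+f_jL)+s(v-f_jL)\big]\le n\big[s(u)+s(v)\big].\tag{9}$$

*The function $s$ is continuous on $[a,b)$.* Fix $t\in[a,b)$ and $v\in(t,b]$. If $t=a$, take $u=a$. Otherwise take $u\in[a,t)$ with $t-u<(v-u)/3$. All the points $v-f_jL$, and at least one of the points $u+f_jL$, then exceed $t$. By monotonicity, (9) gives

$$s(t+)-s(u)\le n\big[s(v)-s(t+)\big].$$

Here $s(u)\le s(t-)$, with the convention $s(a-)=s(a)$. Letting $v\downarrow t$, we get $s(t+)=s(t-)$.

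*The function $s$ is convex.* If it were not convex on $[a,b)$, continuity would give $u<v<b$ such that $s$ lies strictly above its chord on $(u,v)$. Every term on the left of (9) would then be at least $s(u)+s(v)$, with strict inequality when $f_j>0$. This is impossible. Since $s$ is nondecreasing, it is convex on all of $[a,b]$.

Consequently, every valuation satisfies $s(t)\le(t-a)/(b-a)$. For $0<\varepsilon<b-a$ and small $\delta>0$, it follows that

$$s(a+\varepsilon-\delta)+s(b-\varepsilon-\delta)<1=s(a)+s(b).$$

By Proposition 4.1, $(a+\varepsilon-\delta,\ b-\varepsilon-\delta)\preceq(a,b)$. Closedness gives $(a+\varepsilon,b-\varepsilon)\preceq(a,b)$. Since $a<b$ were arbitrary, independence yields (2) for every number of criteria. □

The theorem covers dominance with respect to a class of utility functions.

COROLLARY 4.1: *Let $\mathcal S$ be a family of continuous nondecreasing functions on $R$, at least one of them strictly increasing. Let $y\preceq z$ mean that $\sum_is(y_i)\le\sum_is(z_i)$ for all $s\in\mathcal S$. If all members of $\mathcal S$ are convex, every efficient set is connected. If a single member is not convex, then for every $m\ge2$ some problem with $m$ criteria has an efficient set with at least $2^{\lfloor m/2\rfloor}$ components.*

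*Proof:* The system satisfies the assumptions of Theorem 4.1, and (2) holds exactly when every $s\in\mathcal S$ is convex. □

The disconnected symmetric efficient set found in [1, Ex. 2.1] is thus typical. Within this class, every dominance relation that lies between symmetric and equitable dominance, other than equitable dominance itself, has efficient sets with exponentially many components.

## 5. CONCLUSIONS

In equitable optimization the principle of transfers has been an assumption, and connectivity of the efficient set one of its benefits. We have shown that the implication can be reversed. Among impartial systems with the population principle and the domination property, any violation of weak equity produces linear problems with a number of components at least proportional to the number of criteria. If the system is also closed and independent, the weak principle of transfers is equivalent to connectivity, and its failure produces exponentially many components. With neither replication nor separability, connectivity enforces equitable dominance on nonnegative outcomes up to the sharp factor 2.

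Two questions remain open. We do not know the largest bound on $\kappa$ that may replace $m-2$ in Theorem 3.2. Nor do we have a necessary and sufficient condition for connectivity that covers all systems which are not independent.
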